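# Sensor Drop-off in Set-Based Operator Networks: Optimal Repair by Duplication for Random Layouts and Analytic Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The set-based operator network SetONet is tested against sensor failure by deleting some sensors and filling each vacancy with a copy of the nearest survivor. We determine how much can be gained by choosing the copies differently, with the network frozen. We assume $M$ independent uniform sensor locations, a fixed fraction $q$ dropped at random, and pooled features that are bounded and analytic in a complex neighborhood of width $\sigma$. The error is the worst-case change in such a pooled feature. On an interval, nearest-neighbor replacement has error at least of order $M^{-3/2}$, whereas the best choice of copies has error $\exp(-M^{1/2+o(1)})$. On the $d$-dimensional torus we prove matching upper and lower bounds, including the constant in the exponent. With probability tending to one, the optimal error is

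$$
\exp\Big(-(1+o(1))\big[(d+1)!\,(\sigma/2)^d\,h(q)\,M\big]^{1/(d+1)}\Big),
$$

where $h$ is the binary entropy. The copies depend only on the sensor locations. The upper bounds are existence results and do not supply an efficient algorithm at this accuracy.

## 1. Introduction

Set-based operator networks receive an input function as a collection of location–value pairs. Following Deep Sets [3], they apply one feature map to every pair and pool the results. SetONet, introduced by Tretiakov, Li and Kumar [1], and the earlier VIDON [2] are of this kind. Both can still be evaluated after some sensors have failed.

The drop-off experiment of [1] deletes 20% of the sensors at test time. It restores the input size by repeating, for each deleted sensor, the location–value pair of the nearest survivor. The loss of accuracy is often small, but it is measurable. On the Derivative benchmark, whose sensors are uniform random points of $[-1,1]$, the reported error of VIDON doubles. The approximation theorem of [1] concerns a fixed, intact layout and does not address this loss.

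The protocol leaves a choice open: any survivor could be copied. Changing this choice requires no access to the network. It is nevertheless a restrictive form of repair, since the survivors can only receive positive integer weights with a prescribed sum. We ask how accurate it can be.

Our contributions concern independent uniform sensors, a fixed fraction dropped at random, and bounded analytic features.

- **The optimal error on the torus.** In every fixed dimension $d$, the best duplication has error $\exp(-(c_*+o(1))M^{1/(d+1)})$, with an explicit constant $c_*$ (Theorem 1).

- **A stretched-exponential improvement on the interval.** On $[-1,1]$ the optimal error is $\exp(-M^{1/2+o(1)})$. The nearest-neighbor rule has error at least of order $M^{-3/2}$ (Theorem 2).

- **A correlation estimate for sums along a moment curve.** The proofs solve a random subset-sum problem in polynomially growing dimension, although each summand depends on only $d$ random numbers. The main tool is Proposition 6.

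Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 states and proves the theorems, and Section 5 concludes. Three auxiliary lemmas are proved in Appendix A.

## 2. Related Work

Missing sensors are studied experimentally in [1, 2]. The estimates for VIDON in [2] use Monte Carlo integration over random sensors and do not concern replacement rules.

In statistics, nearest-neighbor replacement is known as matching with replacement [4]. Recent work on the imbalance of matchings and experimental designs includes [5, 6]. Kallus [7] proved exponentially small imbalance for optimized designs over a fixed finite-dimensional function space.

Kernel thinning [8] treats infinite-dimensional classes. For the Gaussian kernel, it efficiently halves a bounded point set with error $M^{-1}$ up to logarithmic factors. Quadrature on random nodes with positive real weights is studied in [9, 10]. Real weights are not subject to the counting obstruction that determines our rate.

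The closest techniques come from number partitioning and random subset sums [11, 12]. Turner, Meka and Rigollet [13] showed by first and second moments that $M$ standard Gaussian vectors in $\mathbb R^N$, with $N=o(M)$, have discrepancy of order $\sqrt M\,2^{-M/N}$. Becchetti et al. [14] approximate all targets in a cube by subset sums of Gaussian vectors. We use the same moment method, and Lemma 5 is a variant of these subset-sum results. Their estimates rely on summands with a density in $\mathbb R^N$, whereas ours lie on a $d$-dimensional manifold.

The scale $e^{-c\sqrt M}$ also occurs in the work of Borwein, Erdélyi and Kós [15] on small polynomials with coefficients in $\{-1,0,1\}$. There the signs are free, while here the negative part is prescribed. Our quantity $H$ is the classical metric entropy of an analytic class [16], and our selection of coordinates borrows from maximal-volume submatrices [17] and volume sampling [18].

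We know of no earlier determination of the optimal rate for integer weights on random nodes over an analytic class.

## 3. Sensor Duplication for Set-Based Operator Networks

### 3.1. Refills and their error

The domain $\Omega$ is either $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ or $[-1,1]$, in which case $d=1$. Fix $q\in(0,1)$ and $\sigma>0$. Draw $M$ independent uniform locations and drop $m=\lfloor qM\rfloor$ of them at random. The dropped locations $Y_1,\dots,Y_m$ and the retained locations $X_1,\dots,X_n$, where $n=M-m$, are then independent and uniform.

A *refill* is a vector $b\in\mathbb Z_{\ge0}^n$ with $\sum_i b_i=m$. It presents the $i$-th retained sensor to the network $1+b_i$ times. The refilled and intact layouts differ by the signed measure

$$
\nu_b=\sum_{i=1}^n b_i\delta_{X_i}-\sum_{i=1}^m\delta_{Y_i}.
$$

Let $\mathcal A_\sigma$ consist of the real functions on $\Omega$ that extend holomorphically, with modulus at most one, to

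- the polystrip $\{z:\max_i|\operatorname{Im}z_i|<\sigma\}$, if $\Omega=\mathbb T^d$;
- the ellipse $\{\cos z:|\operatorname{Im}z|<\sigma\}$, if $\Omega=[-1,1]$.

Writing $\nu(f)=\int f\,d\nu$, define

$$
\mathcal E(b)=\frac1M\sup_{f\in\mathcal A_\sigma}|\nu_b(f)|,
\qquad
\mathcal E^*=\min_b\mathcal E(b).
$$

Like the nearest-neighbor refill $b^{\rm NN}$, a minimizer depends only on the retained and dropped locations.

### 3.2. Effect on a frozen network

Consider a network whose prediction at a query $y$ is

$$
R_y\Big(\frac1M\sum_{i=1}^M F(x_i,g(x_i))\Big).
$$

This form includes mean pooling, sum pooling, and SetONet-Key with uniform sensor weights. It also includes softmax pooling and VIDON, whose numerators and denominators can be pooled separately.

Suppose that each coordinate of $x\mapsto F(x,g(x))$ lies in $C_F\mathcal A_\sigma$. Suppose also that $R_y$ is $C_R$-Lipschitz for the maximum norm on the convex hull of these features. Then the refill $b$ changes the prediction by at most $C_RC_F\,\mathcal E(b)$. Conversely, for the network that averages its readings, the worst change over $g\in\mathcal A_\sigma$ equals $\mathcal E(b)$. Thus $\mathcal E^*$ is the best guarantee available to a rule that sees only locations.

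## 4. Optimal accuracy of sensor duplication

Let $h=h(q)=-q\log q-(1-q)\log(1-q)$, with natural logarithms. There are $\binom{M-1}{m}=e^{(h+o(1))M}$ refills. An error of about $e^{-\sigma K}$ requires the coefficient of $\nu_b$ at frequency $j$ to be at most about $e^{-\sigma(K-|j|)}$. These conditions define a box of volume about $e^{-H}$, where $H=\sigma\sum_{|j|\le K}(K-|j|)$. A volume argument then excludes $H\ge(1+\varepsilon)hM$.

The converse uses a second moment and meets two difficulties. First, the coefficient vector need not be close to Gaussian. We therefore reveal the locations up to a tiny Gaussian perturbation, and reserve a few sensors to cancel the revealed part to polynomial accuracy. Second, two refills that agree on part of the domain are strongly correlated. On the torus, we show that agreement on a fraction $\theta$ of the domain costs essentially only a factor $e^{\theta H}$. This gives the sharp constant.

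Throughout, "with high probability" means with probability tending to one as $M\to\infty$.

**Theorem 1 (Optimal duplication on the torus).** *Let $\Omega=\mathbb T^d$, with $d,q,\sigma$ fixed. In the random model of Section 3.1,*

$$
\frac{\log(1/\mathcal E^*)}{M^{1/(d+1)}}\longrightarrow
c_*:=\big[(d+1)!\,(\sigma/2)^d\,h(q)\big]^{1/(d+1)}
\quad\text{in probability.}
$$

**Theorem 2 (Optimal and nearest-neighbor duplication on the interval).** *Let $\Omega=[-1,1]$, with $q,\sigma$ fixed, in the same random model.*

1. *For every $\varepsilon>0$, with high probability,*
$$
M^{1/2-\varepsilon}\le\log(1/\mathcal E^*)\le(1+\varepsilon)\sqrt{2\sigma h(q)M}.
$$
2. *There is $C=C(q,\sigma)$ such that, for every $t>0$,*
$$
\limsup_{M\to\infty}\mathbb P\big(\mathcal E(b^{\rm NN})\le tM^{-3/2}\big)\le Ct.
$$

### 4.1. Notation and auxiliary lemmas

Fix $\varepsilon\in(0,1/2)$. Constants may depend on $d,q,\sigma,\varepsilon$, and $M$ is large. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. A quantity is *negligible* if it is $O(e^{-M^2/10})$. For a standard Gaussian vector $G$ of dimension $O(M)$, the probability that $\|G\|>M$ is negligible.

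**Features.** For an integer $K$, define $\phi:\Omega\to\mathbb R^N$ as follows. On the torus, its coordinates are indexed by $j\in\mathbb Z^d$ with $0<|j|\le K$, where $|j|$ is the $\ell^1$ norm. Each pair $\pm j$ indexes the two functions

$$
\sqrt2\cos(j\cdot x)/\|j\|,\qquad \sqrt2\sin(j\cdot x)/\|j\|.
$$

On the interval, $\phi_j=T_j$ is the Chebyshev polynomial, for $1\le j\le K$. In both cases put $H=\sigma\sum_j(K-|j|)$.

On the torus,

$$
N\sim\frac{2^dK^d}{d!},\qquad H\sim\frac{\sigma KN}{d+1}.
\tag{1}
$$

Hence $H\sim hM$ when $K\sim K_*:=c_*M^{1/(d+1)}/\sigma$. On the interval, $N=K$ and $H\sim\sigma K^2/2$.

**Cells.** Except in Step 3 of Section 4.2, we use the following parameters.

- On the torus, $K\asymp M^{1/(d+1)}$ and $L=\lceil M^{2/(2d+1)}\rceil$. The cells are the $L^d$ cubes of a regular grid.
- On the interval, $K=\lfloor M^{1/2-\varepsilon/2}\rfloor$ and $L=\lceil M^{1/2-\varepsilon/4}\rceil$. The cells have endpoints $\cos(i\pi/L)$, for $0\le i\le L$.

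Let $z_c$ be the center of cell $c$, and let $M_c$ be its expected number of sensors. Both $L/K$ and $\min_cM_c$ are at least a fixed positive power of $M$.

**Lemma 3 (Sampling and Taylor approximation).** *Choose any point $x_c$ in each cell.*

(a) *We have $\sum_cD\phi(x_c)D\phi(x_c)^\top\succeq I/8$. On the torus, the sum is at least $(1-O(K/L))L^dI$.*

(b) *On the interval, $\|u\|\le\sqrt2\,\|u\cdot\phi'\|_\infty$ for $u\in\mathbb R^K$. Also $\|g\|_\infty\le2\max_c|g(x_c)|$ for polynomials of degree at most $2K$.*

(c) *Fix $s$ and rescale a cell affinely to $[-1,1]^d$. The degree-$s$ Taylor polynomial of $\phi_j$ at its center has coefficients $O_s(1)$ and error $O_s((K/L)^{s+1})$ on the cell.*

**Perturbations.** Take at most $M$ points $x_i\in\Omega$, integers $a_i$ with $\sum_i|a_i|\le2M$, and independent standard Gaussian vectors $G_i\in\mathbb R^d$. For $\tau\le M^{-3}$, put

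$$
\Psi_a(G)=\sum_i a_i\big(\phi(x_i+\tau G_i)-\phi(x_i)\big).
\tag{2}
$$

Within distance $M^{-2}$ of $\Omega$, we have $\|D\phi\|\le M^2$ and $\|D^2\phi\|\le M^3$. Therefore, when $\|G\|\le M$,

$$
\|\Psi_a(G)\|\le\tau M^5,\qquad
\|D\Psi_a(G)-D\Psi_a(0)\|\le\tau^2M^6.
\tag{3}
$$

**Lemma 4 (Gaussian comparison).**

(a) *Let $G$ be standard Gaussian of dimension $O(M)$. Let $\Psi$ be a smooth map to $\mathbb R^N$ with $\Psi(0)=0$ and $D\Psi(0)=\tau\Lambda$, satisfying the second bound in (3). Suppose $\Lambda\Lambda^\top\succeq\lambda^2I$ and $\tau\le\lambda M^{-9}$. Then, uniformly over Borel sets $A$,*

$$
\mathbb P(\Psi(G)\in A)\le(1+o(1))\,\mathbb P(\tau\Lambda G\in A)+\text{negligible}.
$$

*In particular, the two laws have total variation distance $o(1)$.*

(b) *Let $\varphi$ be the density of $\mathcal N(0,\Sigma)$ on $\mathbb R^N$, where $\Sigma\succeq\ell^2I$. If $z^\top\Sigma^{-1}z\le M^2$ and $\|v\|\le\ell M^{-2}$, then $\varphi(z+v)=(1+o(1))\varphi(z)$. If $A$ occupies the fraction $p$ of every cube of a grid of mesh at most $\ell M^{-3}$, then $\int_A\varphi=(1+o(1))p+\text{negligible}$.*

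**Lemma 5 (Matching finitely many moments).** *Fix $d,s\ge1$ and $C>0$. Let $\psi(x)=(x^\alpha)_{1\le|\alpha|\le s}$ on $[-1,1]^d$, with mean $\bar\psi$. There are $\eta_0,k_0,c_0>0$ such that, for large $n$, a sample of $n$ independent uniform points has the following property with probability at least $1-e^{-c_0\sqrt n}$.*

*For every integer $k\ge k_0$ and every $v$ with $\|v-k\bar\psi\|\le\eta_0k$, some multiset of exactly $k$ sample points has $\psi$-sum within $n^{-C}$ of $v$.*

We record one consequence. Put $\tau_0=M^{-20}$ and perturb independent uniform points $\bar Y_i$ to $Y_i=\bar Y_i+\tau_0G_i$. On the torus, the $Y_i$ are again independent and uniform. Set

$$
W=\sum_{i=1}^m\big(\phi(\bar Y_i)-\phi(Y_i)\big).
$$

With high probability every cell contains some $\bar Y_i$. Conditionally on such $\bar Y$, Lemmas 3(a) and 4(a) show that $W$ is within total variation distance $o(1)$ of a vector

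$$
W'\sim\mathcal N(0,\Sigma),\qquad \Sigma\succeq(\tau_0/3)^2I.
\tag{4}
$$

### 4.2. Lower bounds on the error

**Step 1 (Counting refills).** Take $K=\lceil(1+\varepsilon)K_*\rceil$ on the torus and $K=\lceil(1+\varepsilon)\sqrt{2hM/\sigma}\rceil$ on the interval. Then $H\ge(1+\varepsilon)hM$ and $N\log M=o(M)$.

The function $e^{-\sigma|j|}\phi_j/\sqrt2$ belongs to $\mathcal A_\sigma$. Thus $\mathcal E(b)\le e^{-\sigma K}/M$ implies

$$
|\nu_b(\phi_j)|\le\sqrt2\,e^{-\sigma(K-|j|)}\quad\text{for all }j.
$$

Condition on the retained points. If $\mathcal E^*\le e^{-\sigma K}/M$, the vector $S=\sum_i\phi(Y_i)$ lies in a fixed union of boxes $\mathcal U$, with

$$
\operatorname{vol}(\mathcal U)\le\binom{M-1}{m}3^Ne^{-H}\le e^{-\varepsilon hM/2}.
\tag{5}
$$

Since $\varepsilon$ is arbitrary, both lower bounds on $\mathcal E^*$ follow once we show that $\mathbb P(S\in\mathcal U)\to0$.

**Step 2 (The torus).** By (4), outside an event of probability $o(1)$, the conditional law of $S$ given $\bar Y$ is within $o(1)$ of a Gaussian law with density at most $(3/\tau_0)^N=e^{o(M)}$. Now apply (5).

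**Step 3 (The interval).** Fix $\eta>0$. There is a bounded probability density $\varrho$ on $[-1,1]$ with

$$
\iint\log|x-y|\,\varrho(x)\varrho(y)\,dx\,dy\ge-\log2-\eta.
$$

Indeed, the arcsine law $\mu$ on $[-a,a]$ satisfies $\int\log|x-y|\,d\mu(y)\ge\log(a/2)$ for every real $x$. Take $a=e^{-\eta}$ and convolve $\mu$ with the uniform law on $[a-1,1-a]$.

Mark each dropped point independently with probability $\varrho(Y_i)/\|\varrho\|_\infty$. With high probability at least $K$ points are marked. Condition on the marks and on all points other than the first $K$ marked ones. These $K$ points are independent with density $\varrho$.

Write $\Delta(y)=\prod_{i<k}|y_i-y_k|$. By Newton's identities, the map $y\mapsto\sum_{i=1}^K\phi(y_i)$ is at most $K!$-to-one. Its Jacobian has modulus $K!\,2^{K(K-1)/2}\Delta(y)$. The law of large numbers for U-statistics, applied to $\log\Delta$, shows that this is at least $K!\,e^{-\eta K^2}$ with high probability. Changing variables gives

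$$
\mathbb P(S\in\mathcal U)\le o(1)+\|\varrho\|_\infty^Ke^{\eta K^2}e^{-\varepsilon hM/2}.
$$

Since $K^2=O(M)$, this tends to zero when $\eta$ is small enough.

**Step 4 (Nearest neighbors).** On the interval, condition on the retained points and let $\pi(y)$ be the one nearest to $y$. The variables $\pi(Y_i)-Y_i$ are independent. Their densities are at most $n/2$, because $\pi(y)-y$ has at most $n$ affine pieces, all of slope $-1$.

We use the Kolmogorov–Rogozin inequality [19]. If each of $m$ independent variables gives mass at most $1/2$ to every interval of length $\ell_0$, their sum gives mass at most $C\ell/(\ell_0\sqrt m)$ to every interval of length $\ell\ge\ell_0$. Take $\ell_0=1/n$ and $\ell=2t\cosh(\sigma)M^{-1/2}$. Since $x/\cosh\sigma\in\mathcal A_\sigma$, part 2 of Theorem 2 follows. ∎

### 4.3. Refills that agree on part of the domain

From now on, $K=\lfloor(1-\varepsilon)K_*\rfloor$ on the torus, so that $H\le(1-\varepsilon)hM$. On the interval, $K$ is as in Section 4.1. Set

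$$
\kappa=\frac{5(d+1)}{\varepsilon},\qquad
\lambda=M^{-\kappa},\qquad
\tau=\lambda M^{-30},\qquad
\delta=\lambda\tau M^{-3},
$$

and define the box

$$
Q=\prod_j[-\rho_j,\rho_j],\qquad \rho_j=\frac\delta8\,e^{-\sigma(K-|j|)}.
$$

A *target set* is a union

$$
A=\bigcup_{y\in\delta\mathbb Z^N}(t_y+Q),\qquad\|t_y-y\|_\infty\le\delta/8.
$$

It occupies the fraction $p=4^{-N}e^{-H}$ of each cube of side $\delta$ centered on $\delta\mathbb Z^N$. Since $p\ge e^{-O(M)}$, negligible terms are $o(p^2)$.

**Proposition 6 (Cost of agreement).** *Let $\Psi_a$ be as in (2). On the interval, assume that the points $x_i$ are $M^{-3}$-separated. Let $B$ be the set of cells that contain no $x_i$ with $a_i\ne0$. Uniformly over these data, target sets $A$, and $z\in\mathbb R^N$,*

$$
\mathbb P(z+\Psi_a\in A)\le(1+o(1))\,p\,
\exp\Big((1-\varepsilon/2)\,h\sum_{c\in B}M_c\Big).
\tag{6}
$$

For each $c\notin B$, choose a point $x_c$ in that cell with nonzero coefficient. We call these points *available*.

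*Proof on the torus.* The available points may leave some directions almost unperturbed. We supply noise in a few coordinates to compensate, and show that these coordinates can be chosen at essentially average cost.

**Step 1 (The poorly perturbed directions).** Put $\theta=|B|/L^d$ and $\eta=1/\log M$. Define

$$
\Gamma=L^{-d}\sum_{c\notin B}D\phi(x_c)D\phi(x_c)^\top,\qquad
\Gamma_B=L^{-d}\sum_{c\in B}D\phi(z_c)D\phi(z_c)^\top.
$$

Discrete Fourier orthogonality gives $0\preceq\Gamma_B\preceq I$, and Lemma 3(a) gives $\Gamma+\Gamma_B\succeq(1-\eta)I$. The diagonal entries of $\Gamma_B$ indexed by $j$ and $-j$ sum to $2\theta$.

Let $V$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue below $\eta$. Let $P$ be the orthogonal projection onto $V$, and put $r=\dim V$. Then $P(I-\Gamma_B)P\preceq2\eta P$. Taking traces, and using $(I-\Gamma_B)^2\preceq I-\Gamma_B$, gives

$$
r\le2\theta N,\qquad \|(I-\Gamma_B)P\|_F^2\le4\eta\theta N,
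$$

where $\|\cdot\|_F$ is the Frobenius norm.

Put $w_j=1-|j|/K\in[0,1]$ and $\mathsf w=\operatorname{diag}(w_j)$. Since $\Gamma_B^2\preceq\Gamma_B$,

$$
\|\mathsf w^{1/2}\Gamma_BP\|_F^2\le\operatorname{tr}(\mathsf w\Gamma_B)=\theta\sum_jw_j.
$$

The triangle inequality now yields

$$
\sum_jw_jP_{jj}=\|\mathsf w^{1/2}P\|_F^2
\le\theta\Big(\sum_jw_j+8\sqrt\eta\,N\Big).
\tag{7}
$$

**Step 2 (Choice of coordinates).** If $r=0$, take $J=\emptyset$, for which (8) and (9) below are immediate. Otherwise let $U$ be an $N\times r$ matrix whose columns form an orthonormal basis of $V$. For an $r$-element set $J$ of rows, write $U_J$ for the square submatrix and $w(J)=\sum_{j\in J}w_j$.

By Cauchy–Binet, the numbers $\det(U_J)^2$ form a probability distribution. Applying the same formula with row $j$ deleted shows that $j\in J$ has probability $P_{jj}$. Choose $J$ to maximize $\det(U_J)^2M^{-\kappa w(J)}$. There are at most $M^r$ choices, so Jensen's inequality gives

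$$
M^{-\kappa w(J)}\ge\det(U_J)^2M^{-\kappa w(J)}
\ge M^{-r}M^{-\kappa\sum_jw_jP_{jj}}.
$$

Consequently,

$$
w(J)\le\sum_jw_jP_{jj}+r/\kappa.
\tag{8}
$$

By maximality and Cramer's rule, every entry of $UU_J^{-1}$ has modulus at most $M^{\kappa/2}$. Thus $\|u\|\le NM^{\kappa/2}\|u_J\|$ for $u\in V$.

Decompose a unit vector as $v=u+u'$, with $u\in V$ and $u'\perp V$. Then $\|u'\|^2\le v^\top\Gamma v/\eta$, and

$$
1\le2NM^{\kappa/2}\big(\|v_J\|+\|u'\|\big).
$$

If $\Pi_J$ is the projection onto the coordinates in $J$, it follows that

$$
\Gamma+\Pi_J\succeq\frac{\eta}{8N^2M^\kappa}I\succeq\lambda^2I.
\tag{9}
$$

**Step 3 (Auxiliary noise).** Let $G'$ be an independent standard Gaussian vector in the coordinates $J$. By (3) and (9), Lemma 4(a) applies to $\Psi_a+\tau G'$. The set $A+\Pi_JQ$ occupies the fraction $2^rp$ of each grid cube. Hence Lemma 4(b) gives

$$
\mathbb P(z+\Psi_a\in A)\,\mathbb P(\tau G'\in\Pi_JQ)
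\le\mathbb P(z+\Psi_a+\tau G'\in A+\Pi_JQ)
\le(1+o(1))2^rp.
$$

Since $\mathbb P(\tau G'\in\Pi_JQ)\ge\prod_{j\in J}\rho_j$, we obtain

$$
\mathbb P(z+\Psi_a\in A)\le(1+o(1))\,p\,(16/\delta)^re^{\sigma Kw(J)}.
$$

We have $\sigma K\sum_jw_j=H$ and $\log(1/\delta)=o(K)$. By (1), (7), (8) and $r\le2\theta N$,

$$
r\log(16/\delta)+\sigma Kw(J)
\le\theta H\Big(1+\frac{2(d+1)}\kappa+o(1)\Big)
\le(1-\varepsilon/2)\,h\,\theta M.
$$

Since $\sum_{c\in B}M_c=\theta M$, this proves (6). ∎

*Proof on the interval.* Cells near the endpoints hold few sensors, so we need a different estimate. Put $r=|B|$. The $i$-th cell from the nearer endpoint has $M_c\gtrsim iM^{\varepsilon/2}$. Therefore $\sum_{c\in B}M_c\gtrsim r^2M^{\varepsilon/2}$, and it suffices to prove

$$
\mathbb P(z+\Psi_a\in A)\le(1+o(1))\,p\,M^{14r^2}.
\tag{10}
$$

If $r\ge K$, the right side exceeds one. Assume $r<K$.

**Step 1 (A polynomial inequality).** If $r\ge1$ and $\deg g<K$, then

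$$
\|g\|_\infty\le M^{3r}\max_{c\notin B}|g(x_c)|.
\tag{11}
$$

To see this, put $\omega(x)=\prod_{c\in B}(x-z_c)$. Lemma 3(b) gives $\|g\omega\|_\infty\le2^{r+1}\max_{c\notin B}|g(x_c)|$. By Markov's inequality, $|g|\ge\|g\|_\infty/2$ on an interval of length $1/(2K^2)$. That interval contains a point at distance at least $M^{-2}$ from every root of $\omega$. Evaluating there proves (11).

**Step 2 (Choice of nodes).** The $K$ zeros of $T_K$ lie in distinct cells. Move each zero whose cell is outside $B$ to the available point of that cell. Call the resulting nodes $\xi_1,\dots,\xi_K$, and let $J$ index those in cells of $B$. Then $|J|\le r$.

The Chebyshev nodes have Lebesgue constant $O(\log K)$. By Bernstein's inequality, the moves change the values of a polynomial $g$ of degree below $K$ by at most $(\pi K/L)\|g\|_\infty$. Hence

$$
\|g\|_\infty\le C\log K\,\max_i|g(\xi_i)|.
\tag{12}
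$$

For each $i\in J$ in turn, let $g$ be the monic polynomial whose roots are the other $K-1$ current nodes. Replace the $i$-th node by an available point that maximizes $|g|$. By (11), this produces distinct available points, which we relabel $x_1,\dots,x_K$, such that

$$
x_i=\xi_i\quad(i\notin J),\qquad \Delta(x)\ge M^{-3r^2}\Delta(\xi).
\tag{13}
$$

Let $a_i$ be their coefficients, and let $\Lambda$ be the square matrix with columns $a_i\phi'(\xi_i)$. Since $|a_i|\ge1$, Lemma 3(b) and (12) give $\|\Lambda^{-1}\|\le M$.

**Step 3 (Comparison of densities).** Condition on the perturbations of all other points. For $i\in J$, also condition on the interval $[g_i,g_i+M^{-10})$ containing $G_i$, where $g_i\in M^{-10}\mathbb Z$. Put $g_i=0$ for $i\notin J$, and let $u_i=G_i-g_i$. Write $u^\circ$ for $u$ with the coordinates in $J$ set to zero.

After discarding an event of negligible probability, we may restrict to $|g_i|\le M+1$ and $\|u^\circ\|\le M$. For $i\in J$, the conditional density of $u_i$ is then at most $2M^{10}$. Up to an additive constant, $\Psi_a$ equals

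$$
\Phi(u)=\sum_{i=1}^Ka_i\big(\phi(x_i+\tau g_i+\tau u_i)-\phi(x_i+\tau g_i)\big).
$$

This map has three properties on the restricted domain.

First, it is injective. Equality of two values would give a step function, supported on $K$ disjoint intervals and constant on each, that is orthogonal to all polynomials of degree below $K$. Some such polynomial has the same sign as the step function on each interval. The intervals must therefore be degenerate.

Second, (13) and the separation of the points give

$$
|\det D\Phi(u)|\ge(1-o(1))M^{-3r^2}|\det(\tau\Lambda)|.
$$

Third, the bounds on $D\phi$ and $D^2\phi$ give $\|\Phi(u)-\tau\Lambda u^\circ\|\le\tau M^{-6}$. Hence $\|(\tau\Lambda)^{-1}\Phi(u)-u^\circ\|\le M^{-5}$.

By change of variables, the density of $\Phi(u)$ arising from this domain is at most $(1+o(1))M^{11r+3r^2}$ times the density of $\mathcal N(0,\tau^2\Lambda\Lambda^\top)$. Lemma 4(b), with $\ell=\tau/M$, proves (10). ∎

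### 4.4. Construction of an accurate refill

We now prove the upper bounds on $\mathcal E^*$ in both theorems.

**Step 1 (Two groups of retained sensors).** Put $\beta=\varepsilon/4$. Call the first $\lfloor\beta n\rfloor$ retained sensors *reserved* and the others *free*. Start from independent uniform points $\bar X_i,\bar Y_i$. Perturb the dropped points at scale $\tau_0$, as in (4), and the free points at scale $\tau$, as in (2). Leave the reserved points unchanged.

On the torus, the resulting layout has the required law. On the interval, its law is within total variation distance $O(M\tau_0)=o(1)$ of the required one. We may therefore work with this layout when proving that some refill has $\nu(\phi)\in Q$.

Choose a fixed $s\ge1$ with $M(K/L)^{s+1}=o(\delta)$. Let $\psi_c$ be the map $\psi$ of Lemma 5 in the rescaled coordinates of cell $c$. With high probability, the unperturbed points satisfy the following in every cell.

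- The numbers of dropped, reserved and free points are $1+o(1)$ times their expectations.
- The averages of $\psi_c$ over the dropped points and over the free points are $\bar\psi+o(1)$.
- The reserved points satisfy Lemma 5 with accuracy $\delta M^{-2}$.

Indeed, each property fails in a given cell with probability at most $\exp(-M^{c_0})$ for some $c_0>0$. On the interval, the points are also $M^{-3}$-separated with high probability. Condition on unperturbed points with these properties.

**Step 2 (A large family of partial refills).** Suppose cell $c$ contains $m_c$ dropped points, and put $k_c=\lfloor\beta m_c\rfloor$. Consider the ways $b$ to distribute $m_c-k_c$ copies among its free points. Let $\mathcal C_c$ consist of those for which

$$
v_c(b):=\sum_{\bar Y_i\in c}\psi_c(\bar Y_i)-\sum_{\text{free }\bar X_i\in c}b_i\psi_c(\bar X_i)
$$

is within $\eta_0k_c/2$ of $k_c\bar\psi$.

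For a uniformly random choice of $b$, the multiplicities are exchangeable, with fixed sum and bounded variance. Their covariance matrix therefore has bounded norm. Thus $v_c(b)$ has mean $k_c\bar\psi+o(M_c)$ and total variance $O(M_c)$. By Chebyshev's inequality, at least half of the choices qualify. Stirling's formula gives

$$
\log|\mathcal C_c|=(1-\beta+o(1))\,hM_c.
\tag{14}
$$

Set $\mathcal C=\prod_c\mathcal C_c$.

**Step 3 (Completion by reserved sensors).** Fix $b\in\mathcal C$ and $y\in\delta\mathbb Z^N$ with $\|y\|\le M^{-10}$. By Lemma 3(a), we can write

$$
y=\sum_cD\phi(z_c)e_c,\qquad e_c\in\mathbb R^d,\quad\|e_c\|\le3\|y\|.
$$

The cells have side at least $M^{-2}$, so $D\psi_c(z_c)e_c=o(1)$. In each cell, Lemma 5 supplies $k_c$ copies of reserved points whose $\psi_c$-sum is within $\delta M^{-2}$ of

$$
v_c(b)-D\psi_c(z_c)e_c.
$$

These copies complete $b$ to a refill. Let $\bar\nu_{b,y}$ be its signed measure at the unperturbed locations. On each cell this measure has total mass zero, and it integrates $\psi_c$ to $-D\psi_c(z_c)e_c$ up to $\delta M^{-2}$. Summing the Taylor expansions of Lemma 3(c) gives

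$$
\|\bar\nu_{b,y}(\phi)+y\|_\infty
\le C\delta/M+CM(K/L)^{s+1}\le\delta/8.
$$

Define a target set $A_b$ by taking $t_y=-\bar\nu_{b,y}(\phi)$ when $\|y\|\le M^{-10}$, and $t_y=y$ otherwise. This set does not depend on the perturbations.

At the perturbed locations, the same refill satisfies

$$
\nu_{b,y}(\phi)=-t_y+\Psi_b+W.
$$

By (3), with high probability $\|\Psi_b+W\|\le2M^{-15}$ for all $b$ simultaneously. On this event, only boxes with $\|y\|\le M^{-10}$ can be hit. It therefore suffices to find $b\in\mathcal C$ with $\Psi_b+W\in A_b$.

**Step 4 (The second moment).** By (4), we may replace $W$ by the Gaussian vector $W'$, independent of the perturbations of the free points. Let $\varphi$ be its density, and put

$$
Z=\#\{b\in\mathcal C:\Psi_b+W'\in A_b\}.
$$

Lemma 4(b) gives $\mathbb EZ=(1+o(1))p|\mathcal C|$.

For $b,b'\in\mathcal C$, the probability that both are counted is

$$
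\mathbb E\int_{A_b}\varphi(z-\Psi_b)\,\mathbf 1\{z+\Psi_{b'-b}\in A_{b'}\}\,dz.
$$

Outside a negligible event, $\|\Psi_b\|\le\tau M^5\le(\tau_0/3)M^{-2}$ and $W'^\top\Sigma^{-1}W'\le M^2$. Lemma 4(b) thus bounds this probability, up to a negligible term, by

$$
(1+o(1))\int_{A_b}\varphi(z)\,\mathbb P(z+\Psi_{b'-b}\in A_{b'})\,dz.
$$

Apply Proposition 6 with $a=b'-b$. The set $B$ consists exactly of the cells on which $b$ and $b'$ agree. The joint probability is therefore at most

$$
(1+o(1))\,p^2\prod_{c\in B}e^{(1-\varepsilon/2)hM_c}.
$$

For independent uniform $b,b'\in\mathcal C$, the agreements in different cells are independent, with probabilities $1/|\mathcal C_c|$. By (14),

$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}
\le(1+o(1))\prod_c\Big(1+\frac{e^{(1-\varepsilon/2)hM_c}}{|\mathcal C_c|}\Big)
\le(1+o(1))\prod_c\big(1+e^{-\varepsilon hM_c/5}\big)
=1+o(1).
$$

Thus $Z>0$ with high probability.

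**Step 5 (From coefficients to analytic functions).** We have found a refill whose measure $\nu$ satisfies $\nu(1)=0$ and $\nu(\phi)\in Q$. By the Cauchy estimates for Fourier and Chebyshev coefficients, every $f\in\mathcal A_\sigma$ has the form

$$
f=f_0+\sum_jf_j\phi_j+f_{\rm tail},\qquad
|f_j|\le CKe^{-\sigma|j|},\qquad
\|f_{\rm tail}\|_\infty\le CK^{d-1}e^{-\sigma K},
$$

where $f_0$ is constant. Since $\nu$ has total variation at most $2M$, we get $\mathcal E^*\le M^Ce^{-\sigma K}$.

On the torus, $\sigma K\sim(1-\varepsilon)c_*M^{1/(d+1)}$. On the interval, $\sigma K-C\log M\ge M^{1/2-\varepsilon}$. Together with Section 4.2, this proves Theorems 1 and 2. ∎

### Remarks

First, any fixed polynomial accuracy $M^{-C}$ can be reached, with high probability, in polynomially many arithmetic operations. Apply Lemma 5 in each cell with $k=m_c$ and $v=\sum_{Y_i\in c}\psi_c(Y_i)$, taking $s$ large. Then use Lemma 3(c) and the expansion in Step 5. The multisets in Lemma 5 are found by enumerating tuples of bounded length. Our proof of the stretched-exponential bounds gives only an exhaustive search.

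Second, some assumption on the layout or the failures is necessary. Take $M=5m$ equally spaced sensors on the interval, with $5\nmid m$, and drop those whose index is divisible by five. Every retained index satisfies $i^4\equiv1\pmod5$. Each refill therefore changes the sum of fourth powers of the indices by an integer congruent to $m$ modulo five. Testing against a quartic gives $\mathcal E^*\gtrsim M^{-5}$.

Third, $\mathcal E$ measures the change from the prediction on intact data. It does not include the error that the network already has. The analyticity hypothesis holds, for some $\sigma$ and $C_F$, for analytic inputs and tanh networks with sinusoidal encodings (periodic ones on the torus). It does not cover the ReLU features used in the experiments of [1]. The layout-dependent trapezoidal weights of their one-dimensional SetONet-Key runs are also outside the model of Section 3.2.

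## 5. Summary and Conclusion

We studied the replacement step in the SetONet drop-off protocol for uniform random layouts, random failures and bounded analytic features. On the interval, a different choice of copies reduces the worst-case error from at least order $M^{-3/2}$ to $\exp(-M^{1/2+o(1)})$, and the exponent $1/2$ cannot be improved. On the torus, the optimum is reached where the metric entropy of the feature class equals the logarithm of the number of refills. This determines the constant in the exponent in every dimension.

We have not determined whether the optimal error on the interval is $\exp(-\Theta(\sqrt M))$. The optimal rate for random failures on a regular grid, and the best accuracy attainable in polynomial time, are also left open.

## Appendix A. Proofs of the Auxiliary Lemmas

### A.1. Proof of Lemma 3

On the torus, put $g=\nabla(u\cdot\phi)$. Its normalized $L^2$ norm is $\|u\|$, and $\|\partial^\alpha g\|_2\le K^{|\alpha|}\|u\|$. Since $L>2K$, averaging over the cell centers integrates $\|\partial^\alpha g(x)\|^2$ exactly. Taylor's series and the triangle inequality give

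$$
\Big(L^{-d}\sum_c\|g(x_c)-g(z_c)\|^2\Big)^{1/2}
\le\sum_{\alpha\ne0}\frac{(\pi K/L)^{|\alpha|}}{\alpha!}\|u\|
=O(K/L)\|u\|.
$$

This proves (a) on the torus. Part (c) follows there from $|\partial^\alpha\phi_j|\le\sqrt2K^{|\alpha|}$.

On the interval, put $f=u\cdot\phi$. Its variance under the arcsine law is $\|u\|^2/2$, and this is at most $\|f'\|_\infty^2$. For a polynomial $g$ of degree at most $2K$, Bernstein's inequality applied to $g(\cos\vartheta)$ bounds its oscillation on a cell by $(2\pi K/L)\|g\|_\infty\le\|g\|_\infty/2$. This proves (b), and (a) follows by taking $g=f'$.

Finally, $|T_j|\le e$ on the ellipse $\{\cos z:|\operatorname{Im}z|\le1/K\}$. This ellipse contains a disc about $\cos\vartheta$ of radius comparable to $\sin\vartheta/K+K^{-2}$. The cell containing that point has length $O(\sin\vartheta/L+L^{-2})$. The ratio of this length to the radius is $O(K/L)$, so Cauchy's estimates prove (c). ∎

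### A.2. Proof of Lemma 4

For (a), let $\Lambda^+=\Lambda^\top(\Lambda\Lambda^\top)^{-1}$ and define

$$
T(G)=G+\tau^{-1}\Lambda^+\big(\Psi(G)-\tau\Lambda G\big).
$$

Then $\Psi=\tau\Lambda T$. On the ball $\|G\|\le M$,

$$
\|DT-I\|\le\tau M^6/\lambda\le M^{-3},\qquad\|T(G)-G\|\le M^{-2}.
$$

Thus $T$ is injective on the ball and has Jacobian $1+o(1)$. The standard Gaussian densities at $G$ and $T(G)$ also have ratio $1+o(1)$. The image under $T$ of Gaussian measure restricted to the ball is therefore at most $1+o(1)$ times Gaussian measure. Applying $\tau\Lambda$ proves (a).

For (b), the logarithm of $\varphi(z+v)/\varphi(z)$ has modulus at most $M^{-1}+M^{-4}$. A grid cube has diameter at most $\ell M^{-2}$. Hence $\varphi$ is constant up to a factor $1+o(1)$ on every cube that meets the ellipsoid $z^\top\Sigma^{-1}z\le M^2$. The other cubes have negligible total mass. ∎

### A.3. Proof of Lemma 5

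Let $\ell$ be the dimension of $\psi$. No nonzero linear combination of its coordinates is constant. In this proof, the positive constant $c_0$ may decrease from line to line.

**Step 1 (Bounded error).** The mean $\bar\psi$ is interior to the convex hull of the range of $\psi$. Hence finitely many values of $\psi$ have a hull containing a ball of radius $3\eta_0$ about $\bar\psi$. With probability at least $1-e^{-c_0n}$, the sample contains points close to each of the corresponding locations. The hull of their $\psi$-values contains the ball of radius $2\eta_0$.

Rounding convex coefficients gives a constant $R$ with the following property. For every integer $k'\ge1$, each vector within $2\eta_0k'$ of $k'\bar\psi$ is within $R$ of the $\psi$-sum of a multiset of $k'$ sample points.

**Step 2 (Small error on a fixed ball).** The first partial derivatives of $\psi$, taken at all interior points, span $\mathbb R^\ell$. Therefore $(x_1,\dots,x_\ell)\mapsto\sum_i\psi(x_i)$ is a submersion somewhere. The law of this sum dominates a positive multiple of the uniform law on some ball $B(v_1,\rho)$.

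Split the sample into disjoint $\ell$-tuples, and use auxiliary coins to select this uniform component. With probability at least $1-e^{-c_0n}$, at least $c_0n$ tuples are selected. Given the selection, their sums are independent and uniform on $B(v_1,\rho)$.

Put $\zeta=n^{-C-1}$ and fix an integer $t>2\ell(C+1)$, so that $t\ge3$. Arrange the selected sums into at least $c_0\sqrt n$ disjoint batches. Each batch consists of $t$ lists of length $\lfloor\sqrt n\rfloor$.

Fix $v\in B(tv_1,\rho)$. A choice of one vector from each list of a batch has sum in $B(v,\zeta)$ with probability $\asymp\zeta^\ell$. This holds because the density of the sum is bounded above and below on $B(tv_1,2\rho)$. Two different choices both succeed with probability $O(\zeta^{2\ell})$, since each uses a vector that the other does not.

The expected number of successes in a batch tends to infinity. By the second-moment inequality, the batch contains a success with probability at least $c_0$. Independence of the batches and a union bound over a $\zeta$-net now give the following, with probability at least $1-e^{-c_0\sqrt n}$. Every point of $B(tv_1,\rho)$ is within $2\zeta$ of the $\psi$-sum of $t\ell$ sample points.

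**Step 3 (Combination).** Put $u=\lceil R/\rho\rceil$ and $k'=k-ut\ell$. Suppose $\|v-k\bar\psi\|\le\eta_0k$. If $k_0$ is large enough, then $v-utv_1$ is within $2\eta_0k'$ of $k'\bar\psi$. Step 1 gives a multiset of size $k'$ whose sum $S$ satisfies

$$
(v-S)/u\in B(tv_1,\rho).
$$

Approximate this vector by Step 2, and add $u$ copies of the resulting $t\ell$ points. The multiset now has size $k$, and its error is at most $2u\zeta\le n^{-C}$ for large $n$. ∎
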